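# Almost Sure Global Convergence of Ritz-Shifted Iterations on Grassmann Manifolds for Matrices with Simple Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rayleigh quotient iteration for a symmetric matrix converges cubically and from almost every start. We obtain both properties for $p$-dimensional subspaces, for every $p$ and every Hermitian $n\times n$ matrix with simple eigenvalues. The iteration is inverse subspace iteration in which the Ritz values are used as shifts one at a time, in random order, and are recomputed after each shift. No damping is used. A two-sided version converges almost surely, from almost every complex start, for every matrix with simple eigenvalues. For Krylov starts no randomization is needed. In particular, the QR algorithm with $p$ Francis shifts deflates its trailing $p\times p$ block for almost every normal Hessenberg matrix with a given simple spectrum. In contrast, Newton's method on the Grassmann manifold with the geodesic update converges to noninvariant subspaces from an open set of starts, for every real symmetric matrix with simple eigenvalues and $n\ge5$.

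**Mathematics Subject Classifications (2020):** 65F15, 14M15, 37N30, 65Y20.

**Key words:** Grassmann manifold, invariant subspace, Rayleigh quotient iteration, Ritz values, global convergence, multishift QR algorithm, Newton method.

## 1. Introduction

An iteration for invariant subspaces is a dynamical system on a Grassmann manifold. This point of view has produced several fast methods and a precise account of their local behaviour. Much less is known about orbits that start far from a solution.

The model for a global theory is the Rayleigh quotient iteration
$$y_+=(A-\theta I)^{-1}y,\qquad \theta=\frac{y^*Ay}{y^*y}. \tag{1}$$
Parlett and Kahan [14] described its possible limits for symmetric $A$, and Parlett [13] treated normal matrices and two-sided variants. Batterson and Smillie proved that (1) converges from almost every start when $A$ is symmetric [8], and that it can fail on an open set when $A$ is not [9].

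Several methods extend the cubic rate of (1) to $p$-dimensional subspaces. Edelman, Arias and Smith [11] specialized the Riemannian Newton method [15] to the Grassmann manifold. Absil, Mahony and Sepulchre [2] derived it for arbitrary vector fields and determined when it converges cubically to an invariant subspace. Other extensions are the Grassmann–Rayleigh quotient iteration [3], its two-sided form [5], and the method called RSQR in [4], which applies all the Ritz values as shifts to the whole subspace. The convergence theorems for these methods are local. Their basins of attraction are explored in [4] by experiments and heuristics. Trust-region methods [1] obtain global convergence by controlling the step.

On Krylov subspaces, RSQR is the QR algorithm with $p$ Francis shifts, whose local convergence was proved by Watkins and Elsner [17]. Global results on QR include those of Wilkinson [18] for a single shift and symmetric matrices, Wang and Gragg [16] for a single shift and unitary matrices, and Batterson [7] for the double shift and normal matrices. Banks, Garza-Vargas and Srivastava [6] obtain global convergence for diagonalizable matrices by a different strategy, which includes exceptional shifts.

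In the present paper we prove global convergence for iterations that use only Ritz values as shifts. The matrix is always assumed to have simple eigenvalues, and $p$ is arbitrary. For Hermitian $A$, the shifts are applied one at a time in random order. From almost every subspace, this iteration converges almost surely and cubically (Theorem 4.2). To our knowledge, this is the first extension of the theorem of [8] to all $p$ for an undamped iteration. The theorem also covers a two-sided iteration for arbitrary complex matrices, and two deterministic iterations started from Krylov subspaces.

For real symmetric $A$ and a uniformly random start, accuracy $\zeta$ is reached in an expected number of
$$O\big(np\log(n+\log\gamma^{-1})+\log\log\zeta^{-1}\big)$$
sweeps of $p$ shifts, where $\gamma$ is the smallest relative eigenvalue gap (Theorem 5.1).

The proof uses no Lyapunov function. Shifts move a subspace along an orbit of the diagonal group [12], on which we use logarithmic spectral weights, as is customary for the QR algorithm and the Toda flow [10]. In these coordinates one Ritz shift has Jacobian determinant exactly 3, and in the Hermitian case it is injective. The region available to nonconvergent orbits grows too slowly to hold the expanding volume.

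We also show that the Newton method of [2, 11], with its geodesic update, does not inherit the global behaviour of (1). It has an open set of spurious convergence for every real symmetric matrix with simple eigenvalues and $n\ge3$, except possibly when $n\le4$ and the eigenvalues are equally spaced (Theorem 6.1). We do not settle almost everywhere convergence for Newton's method with the projective update when $p>1$.

Only linear algebra, elementary complex analysis and elementary probability are needed. Section 2 defines the iterations, and Section 3 studies their action on weights. Global convergence is proved in Section 4, with two applications in Section 5. Section 6 concerns Newton's method. The local estimates are given in Appendix A.

## 2. Ritz-Shifted Iterations

Let $1\le p<n$, and let $A$ have distinct eigenvalues $\lambda_1,\dots,\lambda_n$. The iterations are invariant under scaling of $A$, so we assume $\max_i|\lambda_i|=1$ and put
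$$\gamma:=\min\Big\{1,\ \min_{i\ne j}|\lambda_i-\lambda_j|\Big\}.$$
A point of $\mathrm{Grass}(p,n)$ is represented by an $n\times p$ matrix $Y$ that spans it. The distance between two subspaces is the Euclidean norm of their vector of principal angles.

If $W^TY$ is invertible, the *Ritz values* of the pair $(Y,W)$ are the $p$ roots of
$$\det\big(W^T(zI-A)Y\big). \tag{2}$$
To *shift by* $\theta$ means to replace $Y$ by $(A-\theta I)^{-1}Y$. In a *one-sided* iteration, $W=\overline Y$ at all times. In a *two-sided* iteration, $W$ is a second variable, and the shift replaces it by $(A-\theta I)^{-T}W$. Shifts are grouped into *sweeps* of length $p$. All random choices are independent of each other and of the start.

**ALGORITHM 2.1** (Sequential shifts). The Ritz values are recomputed before every shift.

(a) *$A$ Hermitian, one-sided.* For each sweep, draw a uniformly random permutation $\sigma$ of $\{1,\dots,p\}$. For $l=1,\dots,p$, shift by the $\sigma(l)$-th smallest current Ritz value.

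(b) *$A$ arbitrary, two-sided.* At each step, shift by one of the $p$ current Ritz values, chosen uniformly at random.

Write $\mathcal K(A,v):=[v,Av,\dots,A^{p-1}v]$.

**ALGORITHM 2.2** (Simultaneous shifts). In each sweep, compute the Ritz values once and shift by all of them.

(c) *$A$ normal, one-sided.* Start from $Y=\mathcal K(A,v)$.

(d) *$A$ arbitrary, two-sided.* Start from $Y=\mathcal K(A,v)$ and $W=\mathcal K(A^T,u)$.

We refer to these as cases (a)–(d). The starting data are $Y$, $(Y,W)$, $v$ and $(v,u)$, respectively, and 'almost every' refers to Lebesgue measure on these data. They are complex, except that in cases (a) and (c) with $A$ real symmetric they may equally be taken real. For $p=1$, cases (a) and (c) reduce to (1).

Time $t$ counts shifts. A *Ritz time* is a time at which Ritz values are computed: every $t$ in cases (a) and (b), and every multiple of $p$ in cases (c) and (d).

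## 3. The Iterations in Spectral Weights

This section reduces the four cases to maps on one space and establishes the estimates used in Section 4.

### 3.1. WEIGHTS

Express $Y$ in a basis of eigenvectors, orthonormal in the one-sided cases, and express $W$ in the dual basis. Write $Y=DU$ and, in the two-sided cases, $W=D'U'$, where $D$ and $D'$ are invertible and diagonal. Shifts change only $D$ and $D'$.

We fix $U$ and $U'$ and assume that all their $p\times p$ minors are nonzero. This holds for almost every start in cases (a) and (b). In cases (c) and (d) we take $U=U'=(\lambda_i^{\,l-1})_{i,l}$, for which it always holds.

Below, $S$ ranges over the $p$-element subsets of $\{1,\dots,n\}$, and $U_S$ consists of the rows of $U$ indexed by $S$. Define
$$\begin{aligned}
w_i&=|D_{ii}|^2,& c_S&=|\det U_S|^2&&\text{(one-sided)},\\
w_i&=D_{ii}D'_{ii},& c_S&=\det U_S\,\det U'_S&&\text{(two-sided)}.
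\end{aligned}$$
By the Cauchy–Binet formula, (2) equals
$$F_w(z)=\sum_S a_S\,\chi_S(z),\qquad a_S:=c_S\prod_{i\in S}w_i,\qquad \chi_S(z):=\prod_{i\in S}(z-\lambda_i). \tag{3}$$
A shift by $\theta$ acts as
$$w_i^+=\frac{w_i}{|\lambda_i-\theta|^2}\quad\text{(one-sided)},\qquad w_i^+=\frac{w_i}{(\lambda_i-\theta)^2}\quad\text{(two-sided)}. \tag{4}$$

A common factor of the weights is irrelevant. The state space is therefore $\Omega=G^n/G$, with $G=(0,\infty)$ in the one-sided cases and $G=\mathbb C\setminus\{0\}$ in the two-sided cases. Its Haar measure $m$ is obtained by setting one weight $w_l$ equal to 1 and taking $\prod_{i\neq l}d\log|w_i|$, multiplied in the complex case by the uniform probability measure on the arguments. It does not depend on $l$. A *cell* is a set on which $w_l=1$ and every other $\log|w_i|$ ranges over a prescribed interval of length 1. Each cell has measure 1.

We discard the weights for which $F_w$ has degree less than $p$, has a multiple root, or vanishes at some $\lambda_i$. Each of these conditions is a nontrivial polynomial equation in $w$, as one sees by substituting the indicator vector of a suitable $S$. The discarded set is thus null.

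Closeness to an invariant subspace is measured by
$$\varepsilon_S(w):=\sum_{S'\neq S}\frac{|a_{S'}|}{|a_S|},\qquad \varepsilon(w):=\min_S\varepsilon_S(w).$$
Let $\phi_1,\dots,\phi_p$ be the principal angles between $\mathrm{span}(Y)$ and the invariant subspace indexed by $S$. In the one-sided cases,
$$\varepsilon_S=\prod_l(1+\tan^2\phi_l)-1\ \ge\ \sum_l\phi_l^2, \tag{5}$$
and the two sides are asymptotically equal as they tend to zero.

In the two-sided cases, $D$ and $D'$ are multiplied by the same matrices. Hence $|a_S|/|\det Y_S|^2$ and $|a_S|/|\det W_S|^2$ are constant along an orbit. When $\varepsilon_S$ is small, it is therefore comparable along the orbit to the squared distance of $\mathrm{span}(Y)$, and of $\mathrm{span}(W)$, from the corresponding right and left invariant subspaces.

### 3.2. EXPANSION OF VOLUME

**THEOREM 3.1** (Volume expansion). *In each of the cases* (a)–(d), *suppose that the initial weight $w^0$ is random, with density at most $\kappa$ with respect to $m$. Then the iteration is almost surely defined for all times, and at each Ritz time $t$ the weight $w^t$ has density at most $3^{-t}\kappa$.*

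Near an invariant subspace, a factor 3 per shift is what cubic convergence suggests in logarithmic coordinates. The theorem says that this factor is available on the whole state space.

*Proof.* It suffices to pass from one Ritz time to the next. The null set discarded above is then avoided almost surely, by induction. We use the local coordinates $y_i=\log w_i$.

*One shift.* Let $\theta(w)$ be a simple root of $F_w$. By (3),
$$\sum_i\frac1{\theta-\lambda_i}\,\frac{\partial F_w}{\partial y_i}(\theta)=\sum_Sa_S\chi_S(\theta)\sum_{i\in S}\frac1{\theta-\lambda_i}=F_w'(\theta).$$
Implicit differentiation of $F_w(\theta)=0$ gives
$$\sum_i\frac1{\lambda_i-\theta}\,\frac{\partial\theta}{\partial y_i}=1. \tag{6}$$
In cases (a) and (b), the Jacobian matrix of (4) has entries
$$\delta_{ij}+\frac2{\lambda_i-\theta}\,\frac{\partial\theta}{\partial y_j}.$$
It is a rank-one modification of the identity, and by (6) its determinant is 3. It fixes $(1,\dots,1)^T$, so the determinant on the quotient $\Omega$ is also 3.

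*Case* (a). Condition on all the permutations. We claim that shifting by the $j$-th smallest Ritz value is injective on $\Omega$. Given $w^+$, put $Z=\mathrm{diag}(w^+)^{1/2}U$. If $\theta$ was the shift, then $(A-\theta I)Z$ has the previous weights. By Sylvester's law of inertia, the $j$-th smallest eigenvalue of
$$Z^*(A-\theta I)^3Z$$
is zero. This Hermitian matrix is strictly decreasing in $\theta\in\mathbb R$. Hence $\theta$, and with it $w$, is determined by $w^+$ and $j$. The change of variables formula now divides the density bound by 3.

*Case* (b). Each local branch is holomorphic, so its real Jacobian determinant is 9. By (3) and (4), a shift $\theta$ leading to $w^+$ satisfies
$$\sum_Sa_S(w^+)\,\chi_S(\theta)^3=0.$$
For almost every $w^+$ there are therefore at most $3p$ pairs $(w,\theta)$ leading to it. Each shift is chosen with probability $1/p$. The density bound is multiplied by at most $3p/(9p)=1/3$.

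*Case* (c). Identify a polynomial with its vector of values at the $\lambda_i$. For a Krylov subspace, the monic polynomial $\chi$ whose roots are the Ritz values is characterized by
$$\sum_iw_i\,\chi(\lambda_i)\,\overline{q(\lambda_i)}=0\qquad(\deg q<p). \tag{7}$$
Let $P$ be the orthogonal projector, for the weights $w$, onto the polynomials of degree less than $p$. Differentiating (7) gives $d\chi=-P(\chi\,dy)$. Hence
$$dy^+=(I+2\,\mathrm{Re}\,Q)\,dy,\qquad Qf:=\chi^{-1}P(\chi f).$$
For the weights $w_i|\chi(\lambda_i)|^2$, the matrix $Q$ is an orthogonal projector of rank $p$. Its entrywise real part therefore has eigenvalues $q_i\in[0,1]$ with sum $p$. Since $1+2q_i\ge3^{q_i}$, the Jacobian determinant is at least $3^p$. As $Q$ annihilates constants, the same holds on $\Omega$.

Substituting $w_i=w_i^+|\chi(\lambda_i)|^2$ in (7) shows that $\chi$ is a stationary point of
$$\sum_iw_i^+|\chi(\lambda_i)|^4$$
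on the monic polynomials of degree $p$. This function is strictly convex. Thus $w^+$ determines $\chi$ and $w$, and a sweep divides the density bound by $3^p$.

*Case* (d). Equation (7) holds without the conjugation. The same calculation gives the complex Jacobian matrix $I+2Q$, with $Q$ idempotent of rank $p$. The real Jacobian determinant is $9^p$.

Given $w^+$, the $p$ free coefficients of $\chi$ satisfy the $p$ cubic equations
$$\sum_iw_i^+\chi(\lambda_i)^3\lambda_i^l=0,\qquad 0\le l<p.$$
Each preimage of $w^+$ gives an isolated solution. Indeed, a nearby solution is the Ritz polynomial of a nearby preimage, and the sweep is locally injective. By Bézout's theorem there are at most $3^p$ preimages. The density bound is multiplied by at most $3^p/9^p$. $\square$

### 3.3. REGULAR WEIGHTS

A Ritz value may be unusually close to an eigenvalue because of cancellation in (3). For an integer $k\ge1$, call $w$ *$k$-regular* if, for every $i$,
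$$|F_w(\lambda_i)|\ge e^{-k}\max_S|a_S\chi_S(\lambda_i)|,\qquad |F_w'(\lambda_i)|\ge e^{-k}\max_S|a_S\chi_S'(\lambda_i)|. \tag{8}$$

**PROPOSITION 3.2** (Cancellation). *In every cell, the weights that are not $k$-regular have measure at most $2n\,15^ne^{-k/2}$.*

*Proof.* For complex numbers $\alpha,\beta$, not both zero,
$$\int_0^1|\alpha+\beta e^s|^{-1/2}\,ds\le9\max(|\alpha|,|\beta|)^{-1/2}. \tag{9}$$
If $|\alpha|\ge2e|\beta|$, the integrand is at most $\sqrt2\,|\alpha|^{-1/2}$. Otherwise, substituting $r=e^s$ bounds the integral by $4\sqrt{(e-1)/2}\,|\beta|^{-1/2}$, which also gives (9).

Fix the arguments of the weights. On a cell, each of the $2n$ sums in (8) has the form
$$f(s)=\sum_Jb_J\exp\Big(\sum_{i\in J}s_i\Big),\qquad s\in[0,1]^{n-1},$$
where distinct sets $S$ give distinct sets $J$. Applying (9) to one variable at a time yields $\int|f|^{-1/2}\le9^n|b_J|^{-1/2}$ for every $J$ with $b_J\ne0$. Failure of the corresponding inequality in (8) implies $|f|<e^{n-k}\max_J|b_J|$. By Markov's inequality, this occurs on a set of measure at most $9^ne^{(n-k)/2}\le15^ne^{-k/2}$. $\square$

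### 3.4. GROWTH OF THE WEIGHTS

Let $x_i=x_i(w)$ be $\log|w_i|$ minus the $(p+1)$-th largest of the numbers $\log|w_j|$. Fix $\delta\in(0,1)$, a number $L\ge\max_S\big|\log|c_S|\big|$, and an integer
$$M\ge k+4L+5n+p\log\gamma^{-1}+\log\delta^{-1}. \tag{10}$$
A Ritz value $\theta$ is *locked to $i$* if $|\theta-\lambda_i|<e^{-M}$. This can hold for at most one $i$. If it holds for none, $\theta$ is *free*.

**PROPOSITION 3.3** (Growth). *Let $w$ be $k$-regular, with $\varepsilon(w)>\delta$. Then at least one Ritz value is free, and at most one is locked to any given index. After shifting by $r$ distinct Ritz values of $w$,*
$$|x_i^+|\le\begin{cases}3|x_i|+4rM&\text{if one of these shifts is locked to }i,\\ |x_i|+4rM&\text{otherwise.}\end{cases} \tag{11}$$

Thus a locked shift can triple one coordinate, while a free shift triples none.

*Proof.* Let $S_*$ index $p$ largest coordinates $x_i$, and let $a=\max_S|a_S|$. Then $|a_{S_*}|\ge e^{-2L}a$. Put
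$$M_0=n+2L+\log\delta^{-1},\qquad M_1=k+2L+4n+p\log\gamma^{-1},$$
so that $M\ge M_0+M_1$. Since
$$\delta<\varepsilon_{S_*}\le2^n\exp\Big(2L-\min_{i\in S_*}x_i\Big),$$
at most $p-1$ indices satisfy $x_i>M_0$.

In the first inequality of (8), take $S=S_*$ if $i\notin S_*$. If $i\in S_*$, replace $i$ in $S_*$ by the index of the $(p+1)$-th largest coordinate. In the second inequality, take $S=S_*$. This gives
$$\begin{aligned}
|F_w(\lambda_i)|&\ge a\gamma^pe^{-k-2L-\max(x_i,0)}&&\text{for all }i,\\
|F_w'(\lambda_i)|&\ge a\gamma^pe^{-k-2L}&&\text{for }i\in S_*.
\end{aligned} \tag{12}$$

On the disc $|z-\lambda_i|\le2$ we have $|F_w|\le8^na$. If $\theta$ is a root with $|\theta-\lambda_i|\le1$, the maximum principle applied to $F_w/(z-\theta)$ gives
$$|F_w(\lambda_i)|\le8^na\,|\theta-\lambda_i|.$$
If two roots lie within distance $d\le1$ of $\lambda_i$, dividing out both and using Cauchy's estimate gives $|F_w'(\lambda_i)|\le3d\,8^na$. Comparing with (12), we find that every root satisfies
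$$|\theta-\lambda_i|\ge e^{-M_1-\max(x_i,0)}, \tag{13}$$
and that for $i\in S_*$ at most one root is closer to $\lambda_i$ than $e^{-M_1}$.

By (13), a root can be locked to $i$ only if $x_i>M_0$. Such an index lies in $S_*$ and has at most one locked root. Hence at most $p-1$ roots are locked.

A shift adds $-2\log|\theta-\lambda_i|$ to $\log|w_i|$. If $|\theta|>2$, these increments differ from a common constant by at most $2\log2$. If $|\theta|\le2$, they lie in $[-2\log3,2M]$, except that for a shift locked to $i$ the bound (13) gives the upper limit $2M+2x_i$.

Up to a common constant, the total increment of $x_i$ therefore lies in $[-2rM,2rM]$, with an additional $2x_i$ allowed above at the locked indices. These indices belong to $S_*$, so the $(p+1)$-th largest coordinate moves by at most $2rM$. Subtracting it gives (11). $\square$

### 3.5. DISCUSSION

Every shift gains a factor 3 in Theorem 3.1. By Proposition 3.3, only a locked shift can use that factor to stretch the region containing the orbit. As long as a regular weight is away from the invariant subspaces, a free shift is available. Algorithm 2.2 uses it in every sweep, and Algorithm 2.1 does so with probability at least $1/p$. The next section turns this surplus of volume into a probability bound.

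## 4. Global Convergence

Let $\tau_\delta$ be the first Ritz time at which $\varepsilon(w^t)\le\delta$.

**PROPOSITION 4.1** (Entrance time). *Let $w^0$ have density at most $\kappa$, and let $k$ and $M$ be as in* (10). *In each of the cases* (a)–(d),
$$\mathbb P\big(\tau_\delta>pk,\ \|x(w^0)\|_\infty\le k\big)\le\big(1+\kappa M^{11n}\big)\,e^{-k/(4p)}. \tag{14}$$

*Proof.* Put $T=pk$ and $R=5pkM$. For $0\le N\le T$, let $\mathcal B_N$ be the set of weights for which there are integers $\nu_i\ge0$ with
$$\sum_i\nu_i\le N,\qquad |x_i|\le3^{\nu_i}R\quad(1\le i\le n).$$
There are $n$ choices for an index with $x_l=0$, and at most $(T+1)^n$ choices of $\nu$. Thus $\mathcal B_N$ is covered by at most $3^NV$ cells, where
$$V:=n\big(2R(T+1)\big)^n.$$

For a Ritz time $t\le T$, let $\mathcal E_t$ be the event that $\|x(w^0)\|_\infty\le k$ and that at all earlier Ritz times the weight is $k$-regular with $\varepsilon>\delta$. Let $f_t$ count the free shifts among the first $t$.

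On $\mathcal E_t$, induction with (11) gives $|x_i(w^t)|\le3^{\nu_i}(k+4tM)$, where $\nu_i$ counts the shifts locked to $i$. Hence
$$w^t\in\mathcal B_{t-f_t}\quad\text{on }\mathcal E_t. \tag{15}$$
Set $f=k/(4p)$. The event in (14) is contained in the union of the following three events.

First, $\mathcal E_t$ may hold with $w^t$ not $k$-regular, for some $t<T$. By (15), Theorem 3.1 and Proposition 3.2, this has probability at most
$$\sum_{t<T}3^{-t}\kappa\cdot3^tV\cdot2n\,15^ne^{-k/2}\le2nT\,15^n\kappa Ve^{-k/2}.$$

Second, $\mathcal E_T$ may hold with $f_T\ge f$. By (15) and Theorem 3.1, this has probability at most
$$3^{-T}\kappa\cdot3^{T-f}V\le\kappa Ve^{-k/(4p)}.$$

Third, $\mathcal E_T$ may hold with $f_T<f$. A sweep that starts at a $k$-regular weight with $\varepsilon>\delta$ uses a free shift with conditional probability at least $1/p$. In cases (a) and (b) this holds because its first shift is chosen uniformly, and in cases (c) and (d) it is certain. Conditioning sweep by sweep gives
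$$\mathbb E\big[3^{-f_T}\mathbf 1_{\mathcal E_T}\big]\le\Big(1-\frac2{3p}\Big)^k.$$
The third event therefore has probability at most $3^fe^{-2k/(3p)}\le e^{-k/(4p)}$.

Finally, $n,p,k\le M$, $M\ge10$ and $n\ge2$ give
$$V(1+2nT\,15^n)\le3M^4(300M^5)^n\le M^{11n}.$$
Adding the three bounds proves (14). $\square$

**THEOREM 4.2** (Global convergence). *Let $A$ have simple eigenvalues and let $1\le p<n$. Consider any of the cases* (a)–(d), *with $A$ Hermitian in* (a), *$A$ normal in* (c), *and Krylov starts in* (c) *and* (d). *For almost every start, the following hold with probability one.*

(i) *The iteration is defined for all times, and $\mathrm{span}(Y)$ converges to an invariant subspace of $A$. In the two-sided cases, $\mathrm{span}(W)$ converges to the invariant subspace of $A^T$ with the same eigenvalues.*

(ii) *Let $d_t$ be the distance from $\mathrm{span}(Y)$ to its limit after $t$ shifts. In cases* (a), (c) *and* (d), *$d_{p(k+1)}=O(d_{pk}^3)$.*

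(iii) *In case* (b) *there is a constant $C$ such that, for large $t$, $d_{t+\ell}\le C^\ell d_t^3$ whenever the intervening $\ell$ shifts include, for each of the $p$ limiting eigenvalues, the Ritz value that approximates it.*

*Proof.* Fix $U$ and $U'$, and take $w^0$ uniformly distributed on a cell. For fixed $\delta$, we may choose $M=k+O(1)$. Letting $k\to\infty$ in (14) shows that $\tau_\delta$ is almost surely finite. This holds for every $\delta>0$.

By Proposition A.2, entrance for a sufficiently small $\delta$ implies convergence in cases (a), (c) and (d). In case (b), it implies convergence with a conditional probability that tends to 1 as $\delta\to0$. In all four cases, therefore, $\varepsilon_S(w^t)\to0$ almost surely for some $S$. The rates follow from Proposition A.1 and the comparison of $\varepsilon_S$ with squared distances in Section 3.1.

Countably many cells cover $\Omega$, so the conclusions hold for almost every initial weight. Fubini's theorem, applied to the factorizations $Y=DU$ and $W=D'U'$, gives them for almost every start. $\square$

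The random order in case (a) cannot be replaced by the fixed order $1,\dots,p$. Take $A=\mathrm{diag}(0,5,12,15)$, without normalization, and $p=3$. Represent a subspace by its normal vector $\nu=(1,x,y,s)^T$. A shift replaces $\nu$ by $(A-\theta I)\nu$, and the Ritz values are the zeros of $\sum_i\nu_i^2/(z-\lambda_i)$.

For small nonzero $x,y$, and $|s|$ near 1, 2 or 4, the Ritz values are
$$5+O(x^2),\qquad 12+O(y^2),\qquad \frac{15}{1+s^2}+O(x^2+y^2).$$
Starting from $|s|\approx1$, the fixed order selects shifts near $5,5,12$, while $|s|$ moves to about $2,4,1$. A sweep maps $(x,y,|s|)$ to
$$\big(O(|x|^3),\ O(|y|^3),\ |s|+O(x^2+y^2)\big).$$
An open set of starts thus approaches cycles of noninvariant subspaces.

## 5. Applications

### 5.1. EXPECTED NUMBER OF SWEEPS

**THEOREM 5.1** (Random start). *Let $A$ be real symmetric with simple eigenvalues, and start Algorithm* 2.1(a) *from a uniformly distributed real subspace. For $0<\zeta<1/e$, let $k_\zeta$ be the first index such that every sweep from $k_\zeta$ onwards ends within distance $\zeta$ of the limit. Then*
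$$\mathbb E\,k_\zeta\le C\,np\log\big(n+\log\gamma^{-1}\big)+\log_3\log\zeta^{-1},$$
*where $C$ is an absolute constant.*

The bound depends on the matrix only through a double logarithm of its smallest relative gap.

*Proof.* In an orthonormal eigenbasis, represent the start by an $n\times p$ standard Gaussian matrix. Let the $w_i$ be its squared row norms, and let $U$ consist of its normalized rows. These are independent.

Each $w_i$ is chi-squared with $p$ degrees of freedom. By Stirling's inequality, the density of $\log w_i$ is at most $\sqrt p$, so we may take $\kappa=p^{n/2}$. The bounds $\mathbb P(w_i>r)\le p/r$ and $\mathbb P(w_i<r)\le\sqrt r$ give
$$\mathbb P\big(\|x(w^0)\|_\infty>k\big)\le n\big(pe^{-k/2}+e^{-k/4}\big).$$

The number $|\det U_S|\le1$ is the product of the distances of its successive rows from the spans of the preceding ones. A uniform unit vector in $\mathbb R^p$ lies within distance $r$ of a given proper subspace with probability at most $r\sqrt p$. Hence $L=2pk$ is admissible, except with probability at most $2^np^{3/2}e^{-k}$.

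Take $\delta=(6/\gamma)^{-6p^2}$, as in Proposition A.2. Then (10) permits $M\le C_1n^2(k+\log\gamma^{-1})$. Applying (14) conditionally on $U$ gives, for all $k\ge1$,
$$\mathbb P(\tau_\delta>pk)\le\big(n(k+\log\gamma^{-1})\big)^{C_2n}e^{-k/(4p)},$$
with absolute constants $C_1,C_2$. The right side is at most $e^{-k/(8p)}$ once $k\ge C_3np\log(n+\log\gamma^{-1})$. Summing over $k$ bounds the expected number of sweeps until entrance.

By Proposition A.2 and (5), the squared distance is at most $6^{-3^j}$ after the current sweep and $j$ further sweeps. This accounts for the last term. $\square$

### 5.2. THE MULTISHIFT QR ALGORITHM

Let $H_0$ be an unreduced upper Hessenberg matrix. The QR algorithm with $p$ Francis shifts is
$$\chi_k(H_k)=Q_kR_k,\qquad H_{k+1}=Q_k^*H_kQ_k, \tag{16}$$
where $\chi_k$ is the characteristic polynomial of the trailing $p\times p$ block of $H_k$. We consider exact arithmetic, with no exceptional shifts and no intermediate deflation.

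If $H_0$ is normal, its eigenvalues are simple. Its *spectral weights* are the squared moduli of the last components of its unit eigenvectors. They form a point of the open probability simplex. Together with the eigenvalues, they determine $H_0$ up to diagonal unitary similarity.

**THEOREM 5.2** (Francis shifts). *Fix $n$ distinct complex eigenvalues and $1\le p<n$. For almost every choice of spectral weights, the iteration* (16) *on the corresponding normal matrix is defined for all $k$, and $(H_k)_{n-p+1,n-p}$ tends to zero at least cubically. In particular, this holds for Lebesgue almost every real symmetric tridiagonal matrix.*

*Proof.* Let $\mathcal Y_k$ be spanned by the last $p$ columns of $Q_0\cdots Q_{k-1}$. From (16),
$$Q_0\cdots Q_k=\chi_k(H_0)^{-*}\,Q_0\cdots Q_{k-1}R_k^*.$$
Since $R_k^*$ is lower triangular, $\mathcal Y_{k+1}=\chi_k(H_0)^{-*}\mathcal Y_k$. Also $\mathcal Y_0=\mathrm{span}\,\mathcal K(H_0^*,e_n)$. This is case (c) for $A=H_0^*$, and its initial weights are the spectral weights.

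The modulus of the indicated entry is the norm of the residual $(I-YY^*)AY$, for an orthonormal basis $Y$ of $\mathcal Y_k$. Because the eigenvalues are simple, this norm is comparable near the limit to the distance from it. Theorem 4.2 gives the first assertion.

For tridiagonal matrices with positive off-diagonal entries, eigenvalues and weights are smooth global coordinates [10]. Changing the signs of these entries is a diagonal similarity. The last assertion follows by Fubini's theorem. $\square$

## 6. Newton's Method with the Geodesic Update

Let $A$ be real symmetric. For an orthogonal matrix $[Y\ Y_\perp]$, write
$$[Y\ Y_\perp]^TA\,[Y\ Y_\perp]=\begin{pmatrix}B&E^T\\E&C\end{pmatrix},\qquad \mathcal LX:=CX-XB.$$
We identify a tangent vector $Y_\perp X$ with $X$. The Grassmann–Newton iteration [2, Equations (28) and (24)] is
$$\mathcal LK=-E,\qquad \mathcal Y_+=\mathrm{Exp}(K)=\mathrm{span}\big(YV\cos\Sigma+Y_\perp U\sin\Sigma\big), \tag{17}$$
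where $K=U\Sigma V^T$ is a thin singular value decomposition. We may assume $p\le n/2$, since the iteration commutes with taking orthogonal complements.

**THEOREM 6.1** (Spurious limits). *Let $A$ be real symmetric with simple eigenvalues, $n\ge3$ and $1\le p<n$. If $n\le4$, assume that the eigenvalues are not equally spaced. Then there is a nonempty open set of starts from which* (17) *is defined at every step and converges to a subspace that is not invariant.*

At such a limit the Newton vector runs along a closed geodesic. The work is to find fixed points of this kind that attract in the transverse directions.

*Proof.* *Step 1: a criterion.* Suppose that at $\mathcal Y_*$ the operator $\mathcal L$ is invertible and $K=N\pi uv^T$, with unit vectors $u,v$ and an integer $N\ge1$. Near $\mathcal Y_*$, continue $u,v$ smoothly as the leading singular vectors of $K$. Then $Z=K-N\pi uv^T$ is a smooth section of the bundle
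$$\mathcal N=\mathbb R\,uv^T\oplus\{X:\ u^TX=0,\ Xv=0\}.$$
By (17), $\mathcal Y_+=\mathrm{Exp}(Z)$.

Let $z(\mathcal Y)$ be the coordinate vector of $Z$ in a smooth orthonormal frame of $\mathcal N$. The covariant derivative of $uv^T$ is orthogonal to $\mathcal N$. Taylor's formula therefore gives
$$z(\mathcal Y_+)=\big(J+o(1)\big)\,z(\mathcal Y)\qquad(\mathcal Y\to\mathcal Y_*),$$
where $J$ is the compression to $\mathcal N$ of $X\mapsto X+\nabla_XK$ at $\mathcal Y_*$.

If $J$ has spectral radius less than 1, then $z$ contracts in a suitable norm on a neighbourhood of $\mathcal Y_*$. The displacements have sum $O(\|z(\mathcal Y_0)\|)$. All sufficiently close starts thus remain in that neighbourhood and converge to points with $Z=0$. There $K\ne0$, so these limits are not invariant.

In a parallel frame along the geodesic with velocity $X$,
$$\dot B=E^TX+X^TE,\qquad \dot C=-XE^T-EX^T,\qquad \dot E=\mathcal LX.$$
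Differentiating $\mathcal LK=-E$ yields
$$X+\nabla_XK=\mathcal L^{-1}\big(XE^TK+KE^TX+EX^TK+KX^TE\big). \tag{18}$$

*Step 2: the multipliers.* Choose eigenvalues $\alpha<\lambda<\beta$ with $\alpha+\beta\neq2\lambda$, and $p-1$ eigenvalues $\omega_2,\dots,\omega_p$ outside $[\alpha,\beta]$. If the spectrum is not equally spaced, a suitable consecutive triple works. Otherwise $n\ge5$, and the first, second and fourth eigenvalues work, because $p-1\le n-4$.

Let $\mathcal Y_*$ be spanned by a unit vector $y$ in the invariant subspace of $\alpha,\lambda,\beta$, together with the eigenvectors for the $\omega_j$. We seek an orthonormal basis of that three-dimensional subspace, starting with $y$, in which $A$ is represented by
$$\begin{pmatrix}b&-a\eta_1&-d\eta_2\\-a\eta_1&b+a&0\\-d\eta_2&0&b+d\end{pmatrix}. \tag{19}$$
Then $K=\eta e_1^T$ and $E=re_1^T$, where $\eta=(\eta_1,\eta_2,0,\dots,0)^T$ and $r=-(C-bI)\eta$.

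By (18), $J$ acts separately on each column. On $\mathbb R\,\eta e_1^T$ it is multiplication by
$$\mu_1=-\|\eta\|^2-\frac3{\|\eta\|^2}\big(a\eta_1^2+d\eta_2^2\big)\Big(\frac{\eta_1^2}a+\frac{\eta_2^2}d\Big).$$
On column $j\ge2$, it maps $x\perp\eta$ to the projection onto $\eta^\perp$ of $(r^Tx)(C-\omega_jI)^{-1}\eta$. This map has rank at most one. Its only possibly nonzero eigenvalue is
$$\mu_j=\frac{\eta_1^2\eta_2^2(a-d)^2}{\|\eta\|^2(b+a-\omega_j)(b+d-\omega_j)}.$$

*Step 3: choice of the parameters.* For small $h>0$, put
$$a=h^2g,\qquad \eta_1=s/h,\qquad s=\sqrt{1-h^2\eta_2^2},$$
so that $\|\eta\|=1/h$. The equation $\mu_1=0$ becomes
$$1+3\big(gs^2+d\eta_2^2\big)\Big(\frac{s^2}g+\frac{h^4\eta_2^2}d\Big)=0. \tag{20}$$
We impose (20) and require (19) to have eigenvalues $\alpha,\lambda,\beta$. These four equations for $(b,d,\eta_2,g)$ extend smoothly to $h=0$. There they have the solution
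$$b=\lambda,\qquad d=\alpha+\beta-2\lambda,\qquad d^2\eta_2^2=(\lambda-\alpha)(\beta-\lambda),\qquad g=-\tfrac34d\eta_2^2.$$

At $h=0$, the eigenvalue equations prescribe $b$, $2b+d$ and $b(b+d)-d^2\eta_2^2$, while (20) reads $4+3d\eta_2^2/g=0$. Since $d\eta_2\neq0$, the Jacobian of this system is invertible. The implicit function theorem gives a solution for $h=1/(N\pi)$, for every large $N$.

For these solutions $a\ne0$, and the spectra of $B$ and $C$ are disjoint, so $\mathcal L$ is invertible. We have $\mu_1=0$. For $j\ge2$, as $N\to\infty$,
$$\mu_j\longrightarrow\frac{(\lambda-\alpha)(\beta-\lambda)}{(\lambda-\alpha)(\beta-\lambda)+(\alpha-\omega_j)(\beta-\omega_j)}\in(0,1).$$
The criterion of Step 1 applies. $\square$

## 7. Conclusion

For Hermitian matrices with simple eigenvalues, Ritz shifts applied sequentially in random order carry both the cubic rate and the almost everywhere convergence of the Rayleigh quotient iteration over to subspaces of every dimension. The same expansion of volume gives convergence of two-sided iterations for complex matrices with simple eigenvalues, and of the QR algorithm with any number $p<n$ of Francis shifts for almost every normal Hessenberg matrix with a given simple spectrum. The geodesic Newton iteration has the same local order, but under the assumptions of Theorem 6.1 it fails on an open set.

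The results concern exact arithmetic and do not prescribe which invariant subspace is found. We have not treated multiple eigenvalues, simultaneous shifts from starts that are not Krylov subspaces, or Newton's method with the projective update for $p>1$.

## Appendix A. Local Cubic Convergence

Local cubic convergence under Ritz shifts is classical [4, 17]. We need a version with explicit constants that allows the shifts to be recomputed. Put $\Gamma=(6/\gamma)^p$ and fix $S$.

**PROPOSITION A.1** (Local estimate). *If $\varepsilon_S(w)\le\Gamma^{-2}$, the Ritz values can be labelled $\theta_i$, $i\in S$, so that $|\theta_i-\lambda_i|\le\Gamma\varepsilon_S(w)$.*

*Consider $\ell$ consecutive shifts, beginning at a Ritz time $t$, each computed from a weight with $\varepsilon_S\le\Gamma^{-2}$. Each of them multiplies $\varepsilon_S$ by at most $\Gamma^2$. If every label $i\in S$ occurs, then*
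$$\varepsilon_S(w^{t+\ell})\le\Gamma^{6\ell}\,\varepsilon_S(w^t)^3. \tag{21}$$

*Proof.* For $i\in S$, consider the circle $|z-\lambda_i|=\Gamma\varepsilon_S<\gamma/2$. On it,
$$|\chi_S(z)|\ge\Gamma\varepsilon_S(\gamma/2)^{p-1}>3^p\varepsilon_S\ge|F_w(z)/a_S-\chi_S(z)|.$$
Rouché's theorem gives the labelling.

Shifting by $\theta_i$ multiplies $|a_{S'}/a_S|$ by
$$\frac{\prod_{j\in S\setminus S'}|\theta_i-\lambda_j|^2}{\prod_{j\in S'\setminus S}|\theta_i-\lambda_j|^2}.$$
This factor is at most $\Gamma^2$. If $i\notin S'$, it is at most $\Gamma^2|\theta_i-\lambda_i|^2$. In particular, all $\ell$ shifts satisfy $|\theta_i-\lambda_i|\le\Gamma^{2\ell-1}\varepsilon_S(w^t)$. Every $S'\ne S$ omits some $i\in S$. Multiplying the factors and summing over $S'$ gives (21). $\square$

**PROPOSITION A.2** (Capture). *Suppose that $\varepsilon_S\le\delta$ at a Ritz time.*

*In cases* (a), (c) *and* (d), *if $\delta=\Gamma^{-6p}$, then $\varepsilon_S\to0$. More precisely, $\varepsilon_S\le6^{-3^j}$ after the current sweep and $j$ further sweeps.*

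*In case* (b), *$\varepsilon_S\to0$ with a conditional probability that tends to 1, uniformly, as $\delta\to0$.*

*Proof.* In cases (a), (c) and (d), the current sweep ends with $\varepsilon_S\le\Gamma^{-4p}$. A sweep starting below this value keeps $\varepsilon_S\le\Gamma^{-2}$ throughout. It uses every label, since in case (a) the $\theta_i$ are ordered as the $\lambda_i$. By (21), each such sweep replaces $\Gamma^{3p}\varepsilon_S$ by at most its cube. This quantity starts at no more than $1/6$.

In case (b), put
$$\delta_j=\delta^{2^j},\qquad \ell_j=\Big\lfloor\frac{\log\delta_j^{-1}}{6\log\Gamma}\Big\rfloor.$$
Let $\delta$ be small, and divide the subsequent shifts into stages of lengths $\ell_0,\ell_1,\dots$. If stage $j$ starts with $\varepsilon_S\le\delta_j$, then $\varepsilon_S\le\delta_j^{2/3}\le\Gamma^{-2}$ throughout that stage. If it uses every label, it ends with $\varepsilon_S\le\delta_{j+1}$, by (21). The probability that some stage omits a label is at most $\sum_jp(1-1/p)^{\ell_j}$, which tends to zero with $\delta$. $\square$
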